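# A Short Proof of Local Convergence of the Picci–Zhu Algorithm for Circulant Rational Covariance Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Picci and Zhu compute a periodic ARMA model with prescribed numerator and covariance lags by iterating a nonlinear Yule–Walker equation. We give a short, self-contained proof that, whenever a solution with Schur denominator exists, the iteration converges to it locally and geometrically, up to scale. After division by the solution, each step is a pointwise inversion followed by an orthogonal projection. The step contracts because a rational function without poles is constant. The scale also converges, provided the algorithm's formula for the noise variance is not $0/0$ at the solution. We show that this proviso, tacit in the original statement, is necessary, and that another variance formula removes it. Under analogous hypotheses the proof covers vector models with a scalar numerator.

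## I. Introduction

Rational covariance extension asks for a rational spectral density of bounded degree with finitely many prescribed covariance lags. On the integer line, each admissible numerator determines a solution, which can be found by convex optimization [4], [5]. For periodic processes the question becomes one of completing a Toeplitz matrix to a circulant. Carli, Ferrante, Pavon and Picci [6] obtained the maximum-entropy completion, and Lindquist and Picci [7] treated general numerators.

In [1] Picci and Zhu introduced an iteration of Yule–Walker type for the periodic problem. Their main result [1, Theorem 12] is that, for feasible data, it converges locally to a solution. They interpret the iteration as a quasi-Newton method for the dual functional of [7] and change variables following Enqvist [8]. They then compute the new Hessian, infer convergence from local strict convexity, and identify the limit through the determinant of a Jury matrix.

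Local convexity does not by itself imply convergence (see Remark 5). Zhu and Picci later devoted a separate letter [2] to a proof of local convergence; see also the thesis [3]. As we recall it, that proof is a Lyapunov-type stability analysis. We have not been able to consult the arguments in [2], [3], so the detailed comparison made here is with [1]. We claim no priority for the scale invariance and the conserved quantity used below.

In this paper we divide each iterate by the solution. In the new variable the algorithm reads
$$u\longmapsto \text{const}\cdot\Pi(1/\bar u),$$
where $\Pi$ is an orthogonal projection. To first order, a relative error $v$ becomes $-\Pi\bar v$. This is strictly shorter than $v$, because $\bar v$ lies outside the range of $\Pi$. The proof needs no entropy functional, Hessian, Jacobian matrix or eigenvalue analysis, and it uses no result of [1], [2], [7] or [8].

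The ingredients have precedents. The pole argument of Lemma 4 is the classical reason why the linear equations in Wilson's factorization method [9] are nonsingular. Our contraction factor is a finite-dimensional analog of the cosine of the angle between past and future, studied by Helson and Szegő [10]. Ferrante, Ramponi and Ticozzi [11] used linearization near a continuum of fixed points for a different algorithm in spectral estimation.

Section II states the problem and the algorithm. Section III contains the theorem and its complete proof. The later sections are complements: Section IV recovers the variational results of [1], and Section V treats the vector case.

### Symbols

Fix integers $1\le n<N$. A *polynomial* is an expression $a(z)=\sum_{k=0}^n a_kz^{-k}$ with real coefficients, and $\mathbf a=(a_0,\dots,a_n)^\top$. It is *Schur* if it has no zero in $|z|\ge1$, including $z=\infty$. The Schur polynomials with $a_0>0$ form an open cone $\mathcal S_n\subset\mathbb R^{n+1}$.

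A *pseudo-polynomial* is a real linear combination of $z^{-n},\dots,z^n$. By the Fejér–Riesz theorem, a symmetric pseudo-polynomial that is positive on the unit circle equals $a(z)a(z^{-1})$ for exactly one $a\in\mathcal S_n$, its *outer factor*.

The uniform probability measure on $\mathbb T_{2N}=\{\zeta:\zeta^{2N}=1\}$ is denoted by $\nu$.

## II. The covariance extension problem for periodic processes

Let $b$ be a Schur polynomial with $b_0=1$, and put $P=|b|^2$ on $\mathbb T_{2N}$. Consider the model
$$\sum_{k=0}^n a_k\,y(t-k)=\sum_{k=0}^n b_k\,w(t-k),\qquad t\in\mathbb Z_{2N},$$
where $w$ is periodic white noise of variance $\sigma^2$. The covariance matrix of $y$ is the circulant with symbol $\sigma^2P/|a|^2$. Requiring this circulant to extend a given Toeplitz matrix leads to the following problem.

**Problem 1.** *Given $b$ and $\mathbf c=(c_0,\dots,c_n)^\top$ with $\mathbf T_n=[c_{|j-k|}]_{j,k=0}^n$ positive definite, find $a\in\mathcal S_n$ and $\sigma^2>0$ such that*
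$$\int\zeta^k\,\frac{\sigma^2P}{|a|^2}\,d\nu=c_k,\qquad k=0,\dots,n.\tag{1}$$

The standing assumption in [1] is *feasibility*: the lags $c_k$ are matched by $P/\hat Q$, where the symmetric pseudo-polynomial $\hat Q$ is positive on the whole unit circle. By the Fejér–Riesz theorem, this says exactly that Problem 1 has a solution. Let $\hat a$ be the outer factor of $\hat Q$. Then
$$(a,\sigma^2)=(\lambda\hat a,\lambda^2)\quad\text{solves Problem 1 for every }\lambda>0.\tag{2}$$

### The iteration

For $a\in\mathcal S_n$, set $\gamma_t=\int\zeta^t\,(b/a)\,d\nu$ and $\mathbf T_\gamma(\mathbf a)=[\gamma_{k-j}]_{j,k=0}^n$.

**Algorithm** [1].

1. Choose $a^{(0)}\in\mathcal S_n$.
2. Compute $\mathbf a^{(k+1)}$ from
$$\mathbf T_n\mathbf a^{(k+1)}=s_k\,\mathbf T_\gamma(\mathbf a^{(k)})\,\mathbf b.\tag{3}$$
3. Replace $a^{(k+1)}$ by the outer factor of $a^{(k+1)}(z)\,a^{(k+1)}(z^{-1})$.
4. Return to Step 2 until successive iterates agree to a given tolerance.

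The factor $s_k$ estimates the noise variance. In [1] it is $s_k=\sigma^2(\mathbf a^{(k)})$, where
$$\sigma^2(\mathbf a)=\frac{\mathbf c^\top\mathbf a}{\sum_{j=0}^n\gamma_jb_j}.\tag{4}$$
This is the ratio of the top entries of $\mathbf T_n\mathbf a$ and $\mathbf T_\gamma(\mathbf a)\mathbf b$.

## III. Proof of convergence

**Theorem 2.** *Assume feasibility. There are a number $r\in(0,1)$ and an open cone $\Omega$, with $\hat a\in\Omega\subset\mathcal S_n$, such that the following statements hold for every $a^{(0)}\in\Omega$.*

*(i) For any choice of factors $s_k>0$, the iterates stay in $\Omega$, Step 3 leaves them unchanged, and*
$$\mathbf a^{(k)}/a^{(k)}_0=\hat{\mathbf a}/\hat a_0+O(r^k).$$

*(ii) Suppose that (4) is defined at $\hat{\mathbf a}$, or equivalently that $\mathbf c^\top\hat{\mathbf a}\ne0$. Then the factors $s_k=\sigma^2(\mathbf a^{(k)})$ are all defined and positive, and*
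$$\mathbf a^{(k)}=\lambda\hat{\mathbf a}+O(r^k),\qquad s_k=\lambda^2+O(r^k),\tag{5}$$
*where $\lambda=\mathbf c^\top\mathbf a^{(0)}/\mathbf c^\top\hat{\mathbf a}>0$.*

*(iii) If instead $s_k=(\mathbf a^{(k)})^\top\mathbf T_n\mathbf a^{(k)}/\mathbf b^\top\mathbf b$, then (5) holds for some $\lambda>0$, with no condition on $\mathbf c^\top\hat{\mathbf a}$.*

*In (ii) and (iii) the limit solves Problem 1, so it defines a periodic ARMA process whose covariance matrix is a circulant extension of $\mathbf T_n$.*

Part (ii) is [1, Theorem 12], with a rate and a formula for the limit added. Its hypothesis says only that the algorithm is defined at the solution. Proposition 6 shows that the statement is false without it.

### Proof of Theorem 2

Let $p_0=\int P\,d\nu=\mathbf b^\top\mathbf b$, and let $\mu$ be the probability measure $d\mu=P\,d\nu/p_0$. We work in the real vector space of functions on $\mathbb T_{2N}$ satisfying $f(\bar\zeta)=\overline{f(\zeta)}$. Such functions have real means $\int f\,d\mu$, so
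$$\langle f,g\rangle=\int\bar f g\,d\mu$$
is a real inner product. Put
$$\mathcal V=\{h/\hat a:\ h\text{ a polynomial}\},\qquad \mathcal V_0=\Big\{v\in\mathcal V:\ \int v\,d\mu=0\Big\},$$
and let $\Pi$ be the orthogonal projection onto $\mathcal V$. The map $h\mapsto h/\hat a$ identifies the polynomials with $\mathcal V$, and it sends $\hat a$ to the constant $1$.

**Lemma 3.** *In the variable $u_k=a^{(k)}/\hat a$, equation (3) reads $u_{k+1}=s_k\,\Pi(1/\bar u_k)$.*

*Proof.* Let $u=a/\hat a$ and $g=h/\hat a$. The moment conditions (1) for the pair $(\hat a,1)$ and the definition of $\gamma_t$ give, respectively,
$$\mathbf h^\top\mathbf T_n\mathbf a=\int\frac{h\bar a}{|\hat a|^2}\,P\,d\nu=p_0\langle u,g\rangle,\qquad
\mathbf h^\top\mathbf T_\gamma(\mathbf a)\mathbf b=\int\frac ha\,P\,d\nu=p_0\langle 1/\bar u,g\rangle.\tag{6}$$
Hence (3) says that $u_{k+1}-s_k/\bar u_k$ is orthogonal to every $g\in\mathcal V$. ∎

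**Lemma 4.** *If both $v$ and $\bar v$ belong to $\mathcal V$, then $v$ is constant. Consequently*
$$\rho:=\max\{\|\Pi\bar v\|:\ v\in\mathcal V_0,\ \|v\|=1\}<1.$$

*Proof.* Write $v=h/\hat a$ and $\bar v=f/\hat a$ with polynomials $h,f$. The pseudo-polynomials $f(z)\hat a(z^{-1})$ and $h(z^{-1})\hat a(z)$ agree at $2N>2n$ points, so they are identical. Thus
$$\frac{f(z)}{\hat a(z)}=\frac{h(z^{-1})}{\hat a(z^{-1})}$$
as rational functions. The left side has no pole in $|z|\ge1$, including $\infty$, and the right side has none in $|z|\le1$. Both sides are therefore constant.

A unit vector $v\in\mathcal V_0$ is not constant. Hence $\bar v\notin\mathcal V$, and $\|\Pi\bar v\|<\|\bar v\|=1$. Compactness of the unit sphere gives $\rho<1$. ∎

*Proof of (i).* An element of $\mathcal V$ with positive mean can be written uniquely as $u_k=\lambda_k(1+v_k)$, with $\lambda_k>0$ and $v_k\in\mathcal V_0$. Since $\mathcal V$ is finite-dimensional, $1/(1+\bar v)=1-\bar v+O(\|v\|^2)$ for small $v\in\mathcal V$. So for small $v_k$, Lemma 3 gives
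$$u_{k+1}=\frac{s_k}{\lambda_k}\Big[1-\Pi\bar v_k+O(\|v_k\|^2)\Big],$$
where the bracket depends on $v_k$ alone. The term $\Pi\bar v_k$ has mean zero, because $\langle\Pi\bar v_k,1\rangle=\langle\bar v_k,1\rangle=0$. Factoring out the mean of $u_{k+1}$, we obtain
$$\lambda_{k+1}=\frac{s_k}{\lambda_k}\big(1+O(\|v_k\|^2)\big),\qquad v_{k+1}=-\Pi\bar v_k+O(\|v_k\|^2).\tag{7}$$

Fix $r\in(\rho,1)$. By (7) and Lemma 4, there is $\varepsilon>0$ such that $\|v_k\|<\varepsilon$ implies
$$\lambda_{k+1}>0,\qquad\|v_{k+1}\|\le r\|v_k\|.$$
Decrease $\varepsilon$ so that the open cone
$$\Omega=\{t(1+v)\hat a:\ t>0,\ v\in\mathcal V_0,\ \|v\|<\varepsilon\}$$
lies in $\mathcal S_n$. Then Step 2 maps $\Omega$ into itself, and Step 3 does nothing. By induction $\|v_k\|\le r^k\|v_0\|$, so
$$\mathbf a^{(k)}=\lambda_k\big(\hat{\mathbf a}+O(r^k)\big).\tag{8}$$
This proves (i).

*Proof of (ii).* Taking $u=1$ in (6) gives $\mathbf T_\gamma(\hat{\mathbf a})\mathbf b=\mathbf T_n\hat{\mathbf a}$. At $\hat{\mathbf a}$, the numerator and the denominator of (4) therefore both equal $\mathbf c^\top\hat{\mathbf a}$. When this number is nonzero, $\sigma^2$ is smooth near $\hat{\mathbf a}$ and $\sigma^2(\hat{\mathbf a})=1$. Also $\sigma^2(t\mathbf a)=t^2\sigma^2(\mathbf a)$. After decreasing $\varepsilon$, both $\sigma^2(\mathbf a)$ and $\mathbf c^\top\mathbf a/\mathbf c^\top\hat{\mathbf a}$ are positive on $\Omega$, so (8) applies.

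By (4), the top row of (3) reads $\mathbf c^\top\mathbf a^{(k+1)}=\mathbf c^\top\mathbf a^{(k)}$. Thus (8) yields
$$\mathbf c^\top\mathbf a^{(0)}=\lambda_k\big(\mathbf c^\top\hat{\mathbf a}+O(r^k)\big).$$
Hence $\lambda_k=\lambda+O(r^k)$, and (5) follows.

*Proof of (iii).* By (6), $s_k=\|u_k\|^2=\lambda_k^2(1+\|v_k\|^2)$. By (7), the positive ratios $\lambda_{k+1}/\lambda_k$ are $1+O(r^{2k})$. Hence $\lambda_k=\lambda+O(r^{2k})$ for some $\lambda>0$, and (5) follows from (8).

In both cases the limit solves Problem 1 by (2). This completes the proof of Theorem 2. ∎

### The role of the scaling factor

**Remark 5.** With $s_k\equiv1$, Lemma 3 shows that the iteration exchanges $\lambda\hat a$ and $\lambda^{-1}\hat a$. There are thus cycles of period two arbitrarily close to $\hat a$, in agreement with the chattering reported in [1]. Any proof of (5) must therefore use the particular choice of $s_k$, and local convexity alone cannot suffice.

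**Proposition 6.** *There are feasible data with $\mathbf c^\top\hat{\mathbf a}=0$. For any such data and any $a^{(0)}\in\Omega$, the algorithm with rule (4) either meets a factor $s_k$ that is zero or undefined, or produces iterates with $a_0^{(k)}\to\infty$.*

*Proof.* Take $n=2$, $N=3$ and
$$\hat a(z)=1-\tfrac32z^{-1}+\tfrac34z^{-2},\qquad b(z)=1-\beta z^{-2},\qquad 0<\beta<1.$$
Both polynomials are Schur. Define $\mathbf c$ by (1) with $(a,\sigma^2)=(\hat a,1)$, so that the data are feasible. At $\zeta=e^{i\theta}$ we have:

| $\theta$ | $0$ | $\pm\pi/3$ | $\pm2\pi/3$ | $\pi$ |
|---|---|---|---|---|
| $\operatorname{Re}(1/\hat a)$ | $4$ | $-2/7$ | $22/91$ | $4/13$ |
| $P$ | $(1-\beta)^2$ | $1+\beta+\beta^2$ | $1+\beta+\beta^2$ | $(1-\beta)^2$ |

By (6) with $h=1$,
$$\mathbf c^\top\hat{\mathbf a}=\int\frac P{\hat a}\,d\nu=\frac4{91}\,(16\beta^2-33\beta+16).$$
This vanishes at $\beta=(33-\sqrt{65})/32\in(0,1)$.

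Now let $\mathbf c^\top\hat{\mathbf a}=0$, and suppose that every $s_k$ is defined and nonzero. In particular $\mathbf c^\top\mathbf a^{(0)}\neq0$. On $\Omega$, Steps 2 and 3 together act as (3) with the factor $|s_k|$. Hence $|\mathbf c^\top\mathbf a^{(k)}|$ is a nonzero constant, while Theorem 2(i) gives $\mathbf c^\top\mathbf a^{(k)}/a_0^{(k)}\to0$. Therefore $a_0^{(k)}\to\infty$. ∎

## IV. The link with the variational problem

The functional considered in [1] is
$$\mathbb J_P(\mathbf a)=\mathbf a^\top\mathbf T_n\mathbf a-\int P\log|a|^2\,d\nu.$$
Differentiating and using (6), we find
$$\mathbf h^\top\nabla\mathbb J_P(\mathbf a)=2\mathbf h^\top\big[\mathbf T_n\mathbf a-\mathbf T_\gamma(\mathbf a)\mathbf b\big]=\int2\operatorname{Re}(h\bar a)\Big(\frac1{|\hat a|^2}-\frac1{|a|^2}\Big)P\,d\nu.\tag{9}$$
So (3) is the scaled quasi-Newton step
$$\mathbf a^{(k+1)}=s_k\big[\mathbf a^{(k)}-\tfrac12\mathbf T_n^{-1}\nabla\mathbb J_P(\mathbf a^{(k)})\big],$$
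which is [1, Theorem 7]. The next statement recovers [1, Theorem 10]. Together with (5), it shows that $\mathbf a^{(k)}/\sqrt{s_k}$ tends to the variational solution.

**Proposition 7.** *Assume feasibility. Then $\hat a$ minimizes $\mathbb J_P$ on $\mathcal S_n$, the Hessian at $\hat a$ is positive definite, and $\mathcal S_n$ contains no other stationary point. The pairs (2) are the only solutions of Problem 1.*

*Proof.* With $u=a/\hat a$, formula (6) gives
$$\mathbb J_P(\mathbf a)-\mathbb J_P(\hat{\mathbf a})=p_0\int\big(|u|^2-1-\log|u|^2\big)\,d\mu\ \ge\ 0.$$
For $u=1+g$, the integral is $2\|\operatorname{Re}g\|^2+O(\|g\|^3)$. If $g\in\mathcal V$ and $\operatorname{Re}g=0$, then $\bar g=-g\in\mathcal V$. By Lemma 4, $g$ is then a real constant, so $g=0$. Hence the Hessian is positive definite.

The last argument uses only that $\hat a$ is Schur. So for every $a\in\mathcal S_n$, the linear map $h\mapsto2\operatorname{Re}(h\bar a)=2|a|^2\operatorname{Re}(h/a)$ is injective. It therefore maps onto the $(n+1)$-dimensional space of symmetric pseudo-polynomials. If $a$ is stationary, choose $h$ with $2\operatorname{Re}(h\bar a)=|a|^2-|\hat a|^2$. Then (9) becomes
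$$\int\frac{(|a|^2-|\hat a|^2)^2}{|a\hat a|^2}\,P\,d\nu=0.$$
Thus $|a|^2=|\hat a|^2$ at $2N>2n$ points, and hence on the whole circle. Uniqueness of the outer factor gives $a=\hat a$.

Finally, if $(a,\sigma^2)$ solves Problem 1, then $a/\sigma$ can play the role of $\hat a$ in (9). It is therefore stationary, and so equals $\hat a$. ∎

## V. Generalization to the vector case

Let $b$ remain scalar, and let the data be real $m\times m$ matrices $C_0,\dots,C_n$, with $C_{-k}=C_k^\top$. A real matrix polynomial $A(z)=\sum_{k=0}^nA_kz^{-k}$ is Schur if $\det A$ has no zero in $|z|\ge1$, including $\infty$. Outer factors are normalized so that $A_0$ is lower triangular with positive diagonal. Put
$$\Gamma_t=\int\zeta^tA^{-1}b\,d\nu,\qquad L(A)=\sum_{k=0}^nA_kC_{-k},\qquad D(A)=L(A)\Big(\sum_{k=0}^nb_k\Gamma_k^\top\Big)^{-1}.$$
The vector algorithm of [1, Section V] computes the next iterate $A^+$ from
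$$\sum_{k=0}^nA^+_kC_{j-k}=D(A)\sum_{k=0}^nb_k\Gamma_{k-j}^\top,\qquad j=0,\dots,n,\tag{10}$$
and then replaces it by the outer factor of $(A^+)^*A^+$.

**Theorem 8.** *Suppose that a normalized Schur polynomial $\hat A$ satisfies*
$$C_k=\int\zeta^kP\,(\hat A^*\hat A)^{-1}d\nu,\qquad k=0,\dots,n,$$
*and that $L(\hat A)$ is nonsingular. If $A^{(0)}$ is close enough to $\hat A$, then $A^{(k)}\to M\hat A$ and $D(A^{(k)})\to MM^\top$ geometrically, for some nonsingular real matrix $M$. The limiting model has spectral density $P(\hat A^*\hat A)^{-1}$, and so matches the data.*

*Proof.* Use the inner product $\operatorname{tr}\int FG^*d\mu$ on matrix functions with $F(\bar\zeta)=\overline{F(\zeta)}$. Let $\mathcal V=\{H\hat A^{-1}\}$, with $H$ ranging over the real matrix polynomials, and let $\mathcal V_0$ consist of its elements with zero matrix mean. The projection $\Pi$ onto $\mathcal V$ commutes with left multiplication by constant real matrices, since these preserve both $\mathcal V$ and $\mathcal V^\perp$. We first omit the factorization step.

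Multiply (10) on the right by $H_j^\top$ and sum over $j$. With $U=A\hat A^{-1}$ and $G=H\hat A^{-1}$, the result is
$$\int U^+G^*d\mu=D(A)\int (U^*)^{-1}G^*d\mu.$$
Thus $U^+=D(A)\,\Pi\big((U^*)^{-1}\big)$, as in Lemma 3.

Lemma 4 also carries over. If $(H\hat A^{-1})^*=F\hat A^{-1}$ on $\mathbb T_{2N}$ for matrix polynomials $H,F$, then
$$H(z^{-1})^\top\hat A(z)=\hat A(z^{-1})^\top F(z)$$
holds at $2N>2n$ points, hence identically. So $F\hat A^{-1}$ has no poles and is constant. It follows that $\|\Pi V^*\|\le\rho\|V\|$ on $\mathcal V_0$ for some $\rho<1$.

Write $A^{(k)}=M_k(I+V_k)\hat A$, with $M_k$ nonsingular and $V_k\in\mathcal V_0$. We have $D(\hat A)=I$ and $D(MA)=MD(A)M^\top$, so $D(A^{(k)})$ is defined and nonsingular whenever $V_k$ is small. Then
$$U_{k+1}=D(A^{(k)})M_k^{-\top}\big[I-\Pi V_k^*+O(\|V_k\|^2)\big].$$
Factoring out the mean on the left gives a nonsingular $M_{k+1}$ and $V_{k+1}=-\Pi V_k^*+O(\|V_k\|^2)$. Hence $V_k\to0$ geometrically, and all iterates are Schur. Equation (10) with $j=0$ says that $L(A^{(k)})$ is constant. Therefore $M_k\to L(A^{(0)})L(\hat A)^{-1}$ geometrically, which proves the claims in the absence of factorization.

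On a Schur polynomial, the factorization step is left multiplication by the orthogonal matrix that normalizes $A_0$. The map $A\mapsto A^+$ commutes with such multiplications. Restoring the step thus replaces each $A^{(k)}$, $k\ge1$, by its normalization. The normalizing matrix depends smoothly on the nonsingular matrix $A_0^{(k)}$, so convergence persists, with $M$ changed by an orthogonal left factor. ∎

## VI. Conclusion

For feasible data, local convergence of the Picci–Zhu algorithm up to scale follows from two facts. Each step is a projection of $1/\bar u$, and the range of that projection meets its complex conjugate only in the constants. The variance formula serves only to fix the scale, and it does so exactly when it is defined at the solution. These results are local: we do not assert convergence from every Schur polynomial, or that the maximum-entropy initialization always lies in $\Omega$.

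## References

[1] G. Picci and B. Zhu, A new algorithm for circulant rational covariance extension and applications to finite-interval smoothing, arXiv:1609.09272, 2016.

[2] B. Zhu and G. Picci, Proof of local convergence of a new algorithm for covariance matching of periodic ARMA models, *IEEE Control Systems Letters* **1** (2017), 206–211.

[3] B. Zhu, *Rational Covariance Extension, Multivariate Spectral Estimation, and Related Moment Problems: Further Results and Applications*, Ph.D. thesis, University of Padova, 2018.

[4] T. T. Georgiou, Realization of power spectra from partial covariance sequences, *IEEE Trans. Acoust., Speech, Signal Processing* **35** (1987), 438–449.

[5] C. I. Byrnes, S. V. Gusev and A. Lindquist, A convex optimization approach to the rational covariance extension problem, *SIAM J. Control Optim.* **37** (1999), 211–229.

[6] F. P. Carli, A. Ferrante, M. Pavon and G. Picci, A maximum entropy solution of the covariance extension problem for reciprocal processes, *IEEE Trans. Automatic Control* **56** (2011), 1999–2012.

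[7] A. Lindquist and G. Picci, The circulant rational covariance extension problem: the complete solution, *IEEE Trans. Automatic Control* **58** (2013), 2848–2861.

[8] P. Enqvist, A homotopy approach to rational covariance extension with degree constraint, *Int. J. Appl. Math. Comput. Sci.* **11** (2001), 1173–1201.

[9] G. Wilson, Factorization of the covariance generating function of a pure moving average process, *SIAM J. Numer. Anal.* **6** (1969), 1–7.

[10] H. Helson and G. Szegő, A problem in prediction theory, *Ann. Mat. Pura Appl.* **51** (1960), 107–138.

[11] A. Ferrante, F. Ramponi and F. Ticozzi, On the convergence of an efficient algorithm for Kullback–Leibler approximation of spectral densities, *IEEE Trans. Automatic Control* **56** (2011), 506–515; arXiv:0911.0434.
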